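# Online Load Balancing With at Most r Reassignments per Client

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted clients arrive online, and each must be assigned to one of its neighbors among $n$ servers. If assignments are irrevocable, the best competitive ratio for the maximum load is $\Theta(\log n)$. For unit weights, an amortized constant number of reassignments gives a constant ratio in every $p$-norm, but such a bound does not protect any individual client. We study what is possible when no client may be reassigned more than $r$ times.

We determine the optimal deterministic ratio for every $r$ and every $p\ge1$, up to an absolute constant. A single algorithm attains it for all $p$ simultaneously. For fixed $r$ the ratio is $\Theta(\min\{p,\log n\}^{1/(r+1)})$, and randomization does not improve it. In particular, one reassignment per client gives $\Theta(\sqrt{\log n})$ for the maximum load.

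We also treat the maximum load in two more general models. On unrelated servers, the optimal randomized ratio against an oblivious adversary is $\Theta((\log n)^{1/(r+1)})$ for every fixed $r$. If weighted clients may depart, the optimal deterministic ratio, relative to the peak optimum, is $\Theta((r+1)n^{1/(r+2)})$ for $r\le\log n$, and $\Theta(\log n)$ for every larger $r$.

**Keywords and phrases** Online Load Balancing, Reassignments, Graph Orientation, $p$-norms

## 1 Introduction

An online load balancer becomes much stronger when it may revise its decisions. Without revisions, the competitive ratio for the maximum load on $n$ servers is $\Theta(\log n)$ [7]. For unit-weight clients, Gupta, Kumar and Stein [16] obtained a constant ratio with an amortized constant number of reassignments. Bernstein, Kopelowitz, Pettie, Porat and Stein [12] extended this to all $p$-norms at once.

One reason to study $p$-norms is fairness: a good average can hide a badly treated server. The same objection applies to an amortized bound, which can hide a client that is interrupted again and again. We therefore give every client its own limit of $r$ reassignments, and ask how the competitive ratio depends on $r$.

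### 1.1 Bipartite matching with a budget

A set $S$ of $n\ge4$ servers is given. Each client $c$ arrives with a weight $w(c)>0$ and a nonempty neighborhood $N(c)\subseteq S$. From then on it must be assigned to a server in $N(c)$. The load $\mathrm{LOAD}(s)$ is the total weight assigned to $s$. An algorithm has *budget* $r$ if it changes the server of each client at most $r$ times after the initial assignment.

Let $\mathrm{OPT}_p$ be the least $p$-norm of the load vector of an assignment of the current clients. An algorithm is $\rho$-competitive for the $p$-norm if $\|\mathrm{LOAD}\|_p\le\rho\cdot\mathrm{OPT}_p$ after every arrival. For randomized algorithms we take the expected norm, and the adversary is oblivious. Logarithms are binary.

**Graph orientations.** A unit-weight client with two neighbors is an edge between servers. Assigning the client orients the edge, and reassigning it flips the edge.

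**Unrelated servers.** In this model $c$ has a separate size $w(c,s)>0$ on each neighbor $s$.

**Departures.** In this model weighted clients may also leave, at times unknown to the algorithm. As in [5, 6], the benchmark is the *peak optimum*, the largest value of $\mathrm{OPT}_\infty$ so far.

### 1.2 Our results

Without departures, the tradeoff is described by one function.

▶ **Definition 1.** For an integer $r\ge0$, let $\beta_r(k)=\binom{k+r+1}{r+1}-1$. For $x\ge0$, let $\kappa_r(x)$ be the least integer $k\ge1$ with $\beta_r(k)\ge x$.

Standard binomial estimates give $\kappa_r(x)=\Theta((r+1)x^{1/(r+1)})$ when $r+1\le\log x$. At the other extreme, $\kappa_r(x)\le k$ holds if $r+1\ge kx^{1/k}$, and only if $r+2>x^{1/k}$. Since $\beta_r$ is convex and $\beta_r(0)=0$,

$$\kappa_r(tx)\le t\,\kappa_r(x)\quad\text{for every integer }t\ge1.\tag{1}$$

Let $\lambda$ be the load vector of a fractional assignment of the current clients that minimizes the sum of squared loads. It is the fractional counterpart of the all-norm optimum of [12]. Let $\mathrm{moves}(c)$ be the number of times $c$ has been reassigned.

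▶ **Theorem 2.** *For every $r\ge0$ there is a deterministic algorithm with budget $r$ for weighted clients without departures, such that the following hold after every arrival. The hidden constants are absolute.*

1. *For every $1\le p\le\infty$, $\ \|\mathrm{LOAD}\|_p\le O(\kappa_r(\min\{p,\log n\}))\cdot\mathrm{OPT}_p$.*
2. *For every server $s$, $\ \mathrm{LOAD}(s)\le O(\kappa_r(\log n))\cdot\max\{\lambda(s),w_{\max}(s)\}$, where $w_{\max}(s)$ is the largest weight currently assigned to $s$.*
3. *$\sum_c w(c)2^{\mathrm{moves}(c)}\le5\sum_c w(c)$.*

For each fixed $\varepsilon>0$, a budget of $\log^\varepsilon n$ therefore gives a constant ratio in all $p$-norms. By part 3, the weighted average number of reassignments is below 3 whatever the budget. We have not optimized constants, and ours are larger than the 8 of [12].

Part 1 is optimal for every $r$ and $p$, even among deterministic algorithms designed for that single $p$.

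▶ **Theorem 3.** *Let $1\le p\le\infty$ and $x=\min\{p,\log n\}$. Even when the clients are the unit-weight edges of a growing forest, the competitive ratio for the $p$-norm is*

1. *$\Omega(\kappa_r(x))$ for deterministic algorithms with budget $r$;*
2. *$\Omega(\kappa_r(x)/(r+1))$ for randomized algorithms with budget $r$;*
3. *$\Omega(\kappa_{4r}(x))$ for randomized algorithms that reassign each client at most $r$ times in expectation.*

Thus the amortized guarantees of [12, 16] cannot be made to hold client by client, even in expectation. A constant ratio for the maximum load forces some client to move $(\log n)^{\Omega(1)}$ times.

Our next theorem reaches the same exponent on unrelated servers. By Theorem 3 it is tight for every fixed $r$.

▶ **Theorem 4.** *For unrelated servers without departures, there is a randomized algorithm with budget $r$ that is $O\big((r+1)((\log n)^{1/(r+1)}+\log\log n)\big)$-competitive for the maximum load against an oblivious adversary.*

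With departures the exponent changes, and no finite budget gives a constant ratio.

▶ **Theorem 5.** *For weighted clients with departures, the optimal ratio of a deterministic algorithm with budget $r$, for the maximum load relative to the peak optimum, is $\Theta((r+1)n^{1/(r+2)})$ if $r\le\log n$, and $\Theta(\log n)$ otherwise. The lower bounds hold for unit weights.*

We do not know whether Theorem 4 holds deterministically, or whether the loss of $r+1$ in part 2 of Theorem 3 is necessary.

### 1.3 Overview and Techniques for the Algorithms

Theorem 2 is derived from the special case in which a bound on the optimum is known.

▶ **Theorem 6.** *Suppose there are no departures, all weights are at most 1, and the clients always have a fractional assignment with all loads at most 1. Let $W$ be their current total weight. There is a deterministic algorithm with budget $r$ that maintains integers $h(s)\ge0$ such that*

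$$\sum_s(2^{h(s)}-1)\le W,\qquad \mathrm{LOAD}(s)\le217\,\kappa_r(h(s)),\qquad \sum_cw(c)2^{\mathrm{moves}(c)}\le5W.$$

In the background we run an ascending auction in the style of [13]. The *height* $h(s)$ is the logarithm of the price of $s$, rounded down. The *level* of a client is the least height of a neighbor. For each level that a client passes, it receives a *ticket* at some neighbor, and each server issues only $O(1)$ weight of tickets per height. Tickets adapt the "final level $k$ servers" of [12], which appear there only in the analysis.

A client always sits at a server where it owns a ticket. Using only first tickets costs no reassignments and gives load $O(\log n)$. To use one reassignment, make every $\sqrt{\log n}$-th level a checkpoint, and move each client to its first checkpoint ticket. A server then holds only checkpoint tickets and recent tickets, $O(\sqrt{\log n})$ of each. For general $r$ we arrange the checkpoints as in the binomial transform of Bentley and Saxe [10].

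The difficulty is that a server can rise far above the level of a client sitting on it. Such a client has not reached its checkpoint, yet it must leave. We let it *buy* the missing tickets at a cheap neighbor, and charge the purchase to the much higher price of the server it leaves.

On unrelated servers, levels and heights differ by offsets that depend on the client, so common checkpoints are lost. There a client collects many tickets and chooses one by online randomized rounding.

We use one published theorem.

▶ **Theorem 7** (Shmoys and Tardos [22]). *Given a fractional assignment on unrelated servers with all sizes at most 1, there is an integral assignment that uses only client–server pairs in its support, and in which each load exceeds the fractional load by at most 1.*

### 1.4 Overview and Techniques for the Lower Bounds

Suppose the adversary can force some edge to be flipped $j$ times. It does so in many disjoint trees, and continues on the servers that hold these edges. If one of the edges moves, it has been flipped $j+1$ times. If none moves, each of these servers has lost a unit of capacity. This dichotomy gives Pascal's recurrence, which also defines our checkpoints.

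With departures the adversary can reuse servers. We nest the staircase argument of Azar, Broder and Karlin [5], so that one pool of servers repeatedly produces clients that have already been moved.

### 1.5 Related work

Budget zero is classical. The ratio is $\Theta(\log n)$ for the maximum load, also on unrelated servers [2, 7], and $\Theta(p)$ for the $p$-norm with $p\le\log n$ [3]. With departures it is $\Theta(\sqrt n)$ [5, 6], and $O(\log n)$ reassignments per client give ratio $O(\log n)$ [4]. Theorem 5 determines the curve between these two points.

**Related work on amortized reassignments.** Besides [12, 16], Bernstein, Holm and Rotenberg [11] study exact and near-exact solutions. On unrelated servers, Krishnaswamy, Li and Suriyanarayana [18] obtain ratio $2+\varepsilon$ with $O_\varepsilon(\log n)$ amortized reassignments. They also obtain a randomized ratio $O(\log\log n/\log\log\log n)$ with $O(1)$ amortized reassignments. We know of no earlier $o(\log n)$ ratio with a constant budget for general neighborhoods. Individual budgets have been studied for the different goal of maximizing the size of a matching [1, 21].

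**Related work on graph orientations.** For growing forests, Bender et al. [9] describe two extremes: out-degree $O(\log n)$ with no flips, and out-degree 1 with $O(\log n)$ flips per edge. They go on to bound the flips per *insertion*, which is a different measure from ours. Amortized flips in fully dynamic graphs are the subject of recent upper [15, 17] and lower [14] bounds.

## 2 Prices and Tickets

In this section sizes have the form $w(c,s)=w(c)2^{e(c,s)}\le1$ with integer $e(c,s)$. Weighted clients are the case $e\equiv0$. We assume that the current clients have a fractional assignment with all loads at most 1, and write $W\le n$ for the sum of its loads.

Each server has a *price* $\pi(s)$, which starts at 1 and never decreases, and a *height* $h(s)=\lfloor\log\pi(s)\rfloor$. Define

$$y(c)=\min_{s\in N(c)}w(c,s)\pi(s),\qquad Y=\sum_cy(c),\qquad \Phi=\sum_s(\pi(s)-1).$$

Averaging over the promised fractional assignment gives

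$$Y\le W+\Phi.\tag{2}$$

A server attaining $y(c)$ is *cheapest* for $c$. The *level* of $c$ is $\ell(c)=\min_{s\in N(c)}(h(s)+e(c,s))$. Every cheapest server attains this minimum, and $w(c)2^{\ell(c)}\le y(c)$.

Let $\ell_0(c)$ be the level of $c$ on arrival. The client owns one ticket of each level $\ell_0(c)+1,\dots,\mathrm{top}(c)$, where initially $\mathrm{top}(c)=\ell_0(c)$. Each ticket is located permanently at a neighbor. A ticket of level $t$ at $s$ has *height* $t-e(c,s)$ and *size* $w(c,s)$.

All tickets are created by one operation. For $t>\mathrm{top}(c)$, the operation $\mathrm{BUY}(c,t)$ has four steps.

1. Choose an assignment $M$ of all clients to cheapest servers, with all loads at most 10.
2. Give $c$ tickets of levels $\mathrm{top}(c)+1,\dots,t$ at $M(c)$. Add the *payment* $w(c)2^t/8$ to the price of $M(c)$.
3. Replace $\pi$ by a vector that maximizes $Y-8\Phi$ among all $\pi'\ge\pi$.
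4. To every client $c'$ with $\ell(c')>\mathrm{top}(c')$, *grant* tickets of levels $\mathrm{top}(c')+1,\dots,\ell(c')$ at $M(c')$.

The maximum in step 3 exists by (2). The assignment $M$ serves only to locate tickets, so changing it moves no client. Between operations, $\mathrm{top}(c)\ge\ell(c)$ for all $c$.

When $c$ arrives we execute $\mathrm{BUY}(c,\ell_0(c)+1)$. All other purchases are called *extra*.

▶ **Claim 8.** *The assignment in step 1 exists.*

**Proof.** Consider the clients and prices at the end of the previous operation, if there was one. Suppose that no fractional assignment to cheapest servers has all loads at most 8. By Farkas' lemma there is a vector $d\ge0$ with

$$\sum_c\ \min_{s\text{ cheapest for }c}w(c,s)d(s)>8\sum_sd(s).$$

Adding a small multiple of $d$ to $\pi$ then increases $Y-8\Phi$, contrary to step 3. So such a fractional assignment exists, and Theorem 7 rounds it to loads at most 9. A newly arrived client adds at most 1. ◀

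▶ **Lemma 9.** *Every ticket has height at least 1. For every $s$ and $b$, the tickets of height $b$ at $s$ have total size at most 19. The clients that own a ticket at $s$ of height above $h(s)$ have total size at most 8 on $s$.*

**Proof.** A ticket created by an operation has a level above its owner's level at the start of the operation. It is located at a server that was then cheapest for the owner. Hence its height exceeds the height of that server at the start.

So a ticket of height $b$ is bought at $s$ only while $\pi(s)<2^b$. Its purchase adds at least $w(c,s)2^b/8$ to $\pi(s)$. All such tickets but the last therefore have total size below 8, and with the last the total is below 9.

If a ticket of height $b$ is granted at $s$, then $h(s)\ge b$ at the end of the operation, by the definition of level. The height of $s$ passes from below $b$ to at least $b$ in only one operation. The recipients in that operation are assigned to $s$ by $M$, so their total size is at most 10.

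Finally, a ticket of height above $h(s)$ must have been bought, with a payment of at least $w(c,s)2^{h(s)+1}/8$. The payments at $s$ sum to less than $\pi(s)<2^{h(s)+1}$. ◀

▶ **Lemma 10.** *If, at the end of an operation, the extra payments so far sum to at most $\Phi/2$, then $\Phi\le W$. In particular, all heights are then at most $\log(n+1)$.*

**Proof.** The quantity $Y$ never decreases. An arrival adds $y(c)$ to $Y$, and its payment is at most $y(c)/4$. In step 3, $\Phi$ grows by at most one eighth of the growth of $Y$. Thus $\Phi\le Y/4+\Phi/2$, and (2) gives $\Phi\le W$. ◀

## 3 Online Matching for Every p-norm

Here $e\equiv0$, so the level of a ticket equals its height. We write $\kappa$ for $\kappa_r$. The following lemma supplies the checkpoints. We apply it first and prove it afterwards.

▶ **Lemma 11.** *There is a function $\mathrm{next}:\{1,2,\dots\}\to\{2,3,\dots\}\cup\{\infty\}$, with $\mathrm{next}(a)>a$, such that:*

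1. *every chain $a,\mathrm{next}(a),\mathrm{next}(\mathrm{next}(a)),\dots$ has at most $r+1$ finite terms;*
2. *for every integer $h\ge0$, at most $4\kappa(h)$ values of $a$ satisfy $a\le h<\mathrm{next}(a)$.*

**Proof of Theorem 6.** Consider the chain that starts at $\ell_0(c)+1$, and let $a(c)$ be its last term that is at most $\mathrm{top}(c)$. We assign $c$ to the server of its ticket of level $a(c)$. By Lemma 11 the budget is $r$.

After each arrival, we apply the following rule for as long as possible.

> If $c$ is assigned to $s$, $b=\mathrm{next}(a(c))$ is finite, and $h(s)\ge b+\kappa(b)+6$, execute $\mathrm{BUY}(c,b)$.

Every application advances a client along its chain, so the loop ends.

*Prices.* Charge each extra payment to the ticket that the client was using. No ticket is charged twice. Fix a server $s$ of current height $h$. For each $b$, at most $4\kappa(b)$ values of $a$ have $\mathrm{next}(a)=b$. By Lemma 9, the charges at $s$ total at most

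$$\sum_{b:\ b+\kappa(b)\le h-6}4\kappa(b)\cdot19\cdot\frac{2^b}{8}\ \le\ 10\cdot2^{h-6}.$$

Here we used that $\kappa(b)2^b\le2^{b+\kappa(b)-1}$ and that $b+\kappa(b)$ is strictly increasing. A charged server has $h\ge1$, so $2^h\le2(\pi(s)-1)$. The extra payments therefore sum to at most $\Phi/2$. Lemma 10 gives $\sum_s(2^{h(s)}-1)\le\Phi\le W$.

*Loads.* Suppose the rule no longer applies. Let $h=h(s)$ and $h'=h-\kappa(h)-6$. A client on $s$ with $a(c)\le h'$ has $\mathrm{next}(a(c))>h'$, since otherwise the rule would apply to it. Such clients use at most $4\kappa(h)$ distinct heights. There are $\kappa(h)+6$ further heights in $(h',h]$. By Lemma 9,

$$\mathrm{LOAD}(s)\le19(5\kappa(h)+6)+8\le217\kappa(h).$$

*Reassignments.* If the top ticket of $c$ was bought, then $w(c)2^{\mathrm{top}(c)}$ is 8 times its payment. If it was granted, this quantity is at most $y(c)$. All payments together are at most $\Phi$, so $\sum_cw(c)2^{\mathrm{top}(c)}\le8\Phi+Y\le10W$. It remains to note that $\mathrm{moves}(c)\le\mathrm{top}(c)-1$. ◀

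**Proof of Lemma 11.** Define words $\omega(k,j)$ over $\{0,\dots,j\}$ by the concatenation

$$\omega(k,j)=\omega(k,j-1)\;\,j\;\,\omega(k-1,j),$$

where $\omega(0,j)$ and $\omega(k,-1)$ are empty. By Pascal's rule, $\omega(k,j)$ has length $\beta_j(k)$.

Call a position of a word *exposed* if no later letter is larger. Every prefix of $\omega(k,j)$ has at most $k$ exposed positions. For a prefix of $\omega(k,j-1)$ this holds by induction. In a longer prefix, nothing before the middle letter $j$ is exposed, and at most $k-1$ positions after it are.

Now take the infinite word $\omega(1,r)\,\omega(2,r)\,\omega(4,r)\cdots$. Let $\mathrm{next}(a)$ be the first position after $a$ with a larger letter, or $\infty$ if there is none. Letters increase along a chain, which gives part 1.

Part 2 counts the exposed positions in the prefix of length $h$. Suppose this prefix ends in the block $\omega(2^i,r)$. Then $i=0$ or $\beta_r(2^{i-1})<h$, so $2^i<2\kappa(h)$. The count is at most $1+2+\dots+2^i<4\kappa(h)$. ◀

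**Defining classes**

To remove the promise of Theorem 6 we use server copies with geometrically growing capacities, an idea from [12]. There is a *class* for every $i\in\mathbb Z$. An arriving client $c$ permanently joins the least class $i$ such that $w(c)\le2^i$ and the class, together with $c$, has a fractional assignment with all loads at most $2^i$. Call this class $i(c)$. Each class runs its own copy of the algorithm of Theorem 6, with weights divided by $2^i$.

Let $\lambda(c)=\min_{s\in N(c)}\lambda(s)$. In the fractional assignment that defines $\lambda$, client $c$ uses only servers of load $\lambda(c)$. Otherwise a small shift would lower the sum of squares.

▶ **Lemma 12.** *At all times, every client satisfies $2^{i(c)}\le4\max\{w(c),\lambda(c)\}$.*

**Proof of Theorem 2.** The budget and part 3 follow from Theorem 6, class by class. Let $W_i$ be the total weight of class $i$, and let $L_i(s)$ and $h_i(s)$ be its load and height at $s$. Theorem 6 gives

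$$L_i(s)\le217\cdot2^i\kappa(h_i(s)),\qquad \sum_s(2^{h_i(s)}-1)\le W_i/2^i\le n.\tag{3}$$

If $L_i(s)>0$, then $2^i\le4\max\{w_{\max}(s),\lambda(s)\}$ by Lemma 12. Summing a geometric series proves part 2.

For part 1, first let $p$ be finite, and put $q=651\kappa(p)$. By (1), $\kappa(h)\le(1+h/p)\kappa(p)\le3\cdot2^{h/(2p)}\kappa(p)$. Fix $s$ and put $z_i=2^{i+h_i(s)/p}$. Then

$$L_i(s)\le q\,2^{i+h_i(s)/(2p)}=q\sqrt{2^iz_i}.\tag{4}$$

A class with $z_j\le z$ has $2^j\le z$. By (4), all such classes together put load at most $4qz$ on $s$. Add the classes in increasing order of $z_i$, and use $(A+B)^p-A^p\le pB(A+B)^{p-1}$. This gives

$$\mathrm{LOAD}(s)^p\le p(4q)^{p-1}\sum_i2^{i(p-1)}\cdot L_i(s)\,2^{h_i(s)(1-1/p)}.$$

For fixed $i$, sum $L_i(s)2^{h_i(s)(1-1/p)}$ over all servers. Those with $h_i(s)=0$ contribute at most $W_i$. By (3) and (4), the others contribute at most $q2^i\sum_{s:h_i(s)\ge1}2^{h_i(s)}\le2qW_i$. With Lemma 12 we obtain

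$$\|\mathrm{LOAD}\|_p^p\le p(4q)^p\sum_cw(c)2^{i(c)(p-1)}\le p(4q)^p4^{p-1}\Big(\sum_cw(c)^p+\sum_cw(c)\lambda(c)^{p-1}\Big).$$

The first sum in parentheses is at most $\mathrm{OPT}_p^p$. The second equals $\|\lambda\|_p^p$. It is also at most $\sum_sL^*(s)\lambda(s)^{p-1}$, where $L^*$ is an optimal load vector, so Hölder's inequality gives $\|\lambda\|_p\le\mathrm{OPT}_p$. Hence $\|\mathrm{LOAD}\|_p\le32q\cdot\mathrm{OPT}_p$.

For $\log n<p\le\infty$, the $p$-norm on $\mathbb R^n$ is within a factor 2 of the $(\log n)$-norm. So the bound for $p=\log n$ applies. ◀

**Proof of Lemma 12.** Put $\theta=2^{i(c)-1}$, and assume $w(c)<\theta/2$, since otherwise we are done. Let $X$ be class $i(c)-1$ just before $c$ arrived. For $U\subseteq S$, let $x(U)$ be the weight of the clients of $X$ whose neighborhoods lie in $U$. We have $x(U)\le\theta|U|$ for all $U$. As $c$ could not join $X$, Hall's theorem gives a set $U\supseteq N(c)$ with $x(U)>\theta|U|-\theta/2$.

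Suppose that $U'=\{s\in U:\lambda(s)<\theta/2\}$ is nonempty. The clients of $X$ whose neighborhoods lie in $U$ and meet $U'$ have weight

$$x(U)-x(U\setminus U')>\theta|U'|-\theta/2\ge\theta|U'|/2.$$

In the assignment that defines $\lambda$, these clients use only least loaded neighbors, which lie in $U'$. This contradicts the definition of $U'$. Hence $\lambda(c)\ge\theta/2$. ◀

## 4 Unrelated Servers

We need an online rounding lemma whose logarithmic loss is additive. The proof follows the rounding schemes of Lattanzi et al. [19] and Li and Xian [20], which rest on Beck's shattering argument [8].

▶ **Lemma 13.** *Let $m\ge4$, $B\le m$ and $L\ge1$ be known. There are $m$ bins, and a fixed sequence of items arrives online. Each item has $B$ options, and each option names a bin and a size in $(0,1]$. Suppose that the options naming any one bin have total size at most $LB$. Then a randomized algorithm can irrevocably choose one option per item so that the expected maximum bin load is $O(L+\log(B\log m))$.*

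**Proof of Theorem 4.** Clients that arrive while $\mathrm{OPT}_\infty\in(2^{i-1},2^i]$, counting the new client, form a separate instance. In it we discard pairs of size above $2^i$, round sizes up to powers of two, and divide by $2^{i+1}$. The assumptions of Section 2 then hold with $w(c)=1$. The bounds for the instances add geometrically, so it suffices to treat one. Set

$$H=\lceil\log(n+1)\rceil,\qquad D=\lceil\log(27H)\rceil,\qquad K=\max\{D,\lceil H^{1/(r+1)}\rceil\}.$$

Let $R\le r$ be the least nonnegative integer with $K^{R+1}\ge H$. Then $K^R\le H$. The *stage* of a client is the largest $j\le R$ such that it owns at least $K^j$ tickets. After each arrival, apply the following rule for as long as possible.

> If $c$ has stage $j<R$ and owns a ticket at a server $s$ with $h(s)+e(c,s)\ge\ell_0(c)+K^{j+1}+D$, execute $\mathrm{BUY}(c,\ell_0(c)+K^{j+1})$.

Every application raises a stage, so the loop ends.

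*Prices.* We show by induction on the operations that all heights stay at most $H$. Charge each extra payment to the pair $(c,s)$ that triggered it. Consider the charges up to and including those of the current operation, and measure heights and prices at its start.

A payment charged to $(c,s)$ is at most $w(c,s)2^{h(s)-D}/8$. The payments of one client are distinct powers of two, so the pair is charged at most twice this amount. By Lemma 9, the clients with tickets at $s$ have total size at most $19H+8\le27H$. The charges at $s$ thus total at most $2^{h(s)}/4$.

The ticket in the rule has level below $\ell_0(c)+K^{j+1}$, so its height is below $h(s)$. Hence a charged server has $h(s)\ge1$, and its charges are at most $(\pi(s)-1)/2$. Lemma 10 completes the induction. It also follows that every ticket has height at most $H+K^R\le2H$.

*The assignment.* Each stage $j$ runs its own copy of Lemma 13. Split the heights $1,\dots,2H$ at every server into consecutive intervals of length $K^{j+1}$, the last possibly shorter. These intervals are the bins. A client that enters stage $j$ becomes an item whose options are its first $K^j$ tickets. It is assigned to the server of the chosen ticket until its stage rises. The budget is therefore at most $R\le r$.

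Prices, tickets and stages do not depend on the random choices, so each item sequence is fixed. By Lemma 9 we may take $m=2nH$, $B=K^j$ and $L=19K$. The expected maximum bin load in each stage is $O(K)$.

*Loads.* Suppose the rule no longer applies, and a client of stage $j$ uses a ticket of height $b$ at $s$. We claim that $b>h(s)-2K^{j+1}$. For $j<R$ this follows from the failure of the rule, since $b+e(c,s)>\ell_0(c)$ and $D\le K$. For $j=R$ it follows from $h(s)\le H\le K^{R+1}$.

Hence the clients of stage $j$ on $s$ with $b\le h(s)$ occupy at most three bins. The clients with $b>h(s)$ have total size at most 8. The expected maximum load is $O((r+1)K)$. ◀

**Proof of Lemma 13.** We use the following Chernoff bound. A sum of independent variables in $[0,1]$ with mean at most $\mu$ reaches $\tau\ge6\mu$ with probability at most $2^{-\tau}$.

Let $g=\lceil\log m\rceil$. An option is *small* if its size is at most $1/g$. An item is *small* if at least half its options are small, and it then keeps only those. Any other item is *large*, and keeps only the options that are not small. Every item *picks* a kept option uniformly and independently. The picks put expected load at most $2L$ in each bin.

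Small items take their picks. After scaling by $g$, the Chernoff bound shows that they put load at most $12L$ in every bin, except with probability $1/m$.

Join two bins if some large item keeps options in both. This graph $G$ has maximum degree at most $d=LB^2g$. Put $\tau=12L+\log(16d^3)$. A large item takes its pick, unless this pick brings the total size of large items' picks in that bin above $\tau$. In that case it is *rejected*. A bin is *bad* if this total ever exceeds $\tau$. Each bin is bad with probability at most $2^{-\tau}$, and these events are mutually independent for pairwise nonadjacent bins.

For a bin, let $z$ be its load from rejected items. Let $f\le2L$ be the load that these items would give it if each were spread uniformly over its kept options. A rejected item takes the kept option that minimizes $\sum2^{z-2f}$ over the bins. For a random $X\in[0,1]$ we have $\mathbb E\,2^X\le1+\mathbb EX\le4^{\mathbb EX}$. So the best option does not increase this sum.

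View each rejected item as a hyperedge on the bins of its kept options. In each connected component $Q$ of this hypergraph, $\sum2^{z-2f}$ stays at most $|Q|$. Thus $z\le4L+\log|Q|$ on $Q$.

It remains to bound $|Q|$. Let $P$ be the set of bins picked by the rejected items of $Q$. These bins are bad, $P$ is connected in the graph power $G^2$, and $|Q|\le(d+1)|P|$. Put $t=2g$, and suppose $|P|>t(d+1)$. Then $P$ contains $t$ pairwise nonadjacent bins that are connected in $G^3$. To find them, start from any bin of $P$, and repeatedly follow an edge of $G^2[P]$ out of the closed neighborhood of the bins chosen so far.

The graph $G^3$ has maximum degree at most $2d^3$, so it has at most $m(8d^3)^t$ connected sets of size $t$. The probability that some independent one consists of bad bins is at most $m(8d^3\,2^{-\tau})^t\le1/m$.

So, except with probability $2/m$, every load is at most $16L+\tau+\log(t(d+1)^2)=O(L+\log(Bg))$. Loads never exceed $LB\le Lm$, so the exceptional event adds at most $2L$ to the expectation. ◀

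## 5 Lower Bounds from Graph Orientation

Fix a possibly randomized algorithm. The adversary builds a single sequence of edges. It may compute probabilities, but it never sees the algorithm's random choices.

An *$(R,\delta)$-grading* gives each edge a *grade* in $\{0,\dots,R\}$, which is determined by the sequence so far and never decreases. At every moment each edge must also have an *anchor*. This is an endpoint to which the edge is assigned with probability at least $\delta$, now and in every continuation, for as long as its grade is unchanged.

▶ **Lemma 14.** *Suppose the algorithm has an $(R,\delta)$-grading, and let $x$ be an integer with $1\le x\le\log n$. Then some growing forest on $2^x$ servers gives a server expected load at least $\delta\kappa_R(x)$.*

**Proof of Theorem 3.** Apply Lemma 14 with $\lfloor\min\{p,\log n\}\rfloor$. A forest can be oriented with all loads at most 1, so $\mathrm{OPT}_p\le2$. By (1), rounding down loses at most a factor 2. It remains to give three gradings.

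1. For a deterministic algorithm, the grade is the number of flips and the anchor is the current server. This is an $(r,1)$-grading.

2. For a randomized algorithm with budget $r$, let $\delta=1/(2r+4)$. For an edge $uv$, let $E_j(v)$ be the event that it has been flipped more than $j$ times, or has been flipped exactly $j$ times and is at $v$. Once this event holds, it continues to hold. The grade is the largest $j\le r+1$ such that $\Pr[E_j(v)]\ge1/2-j\delta$ for some endpoint $v$, and that endpoint is the anchor. The value $j=0$ always qualifies, and $j=r+1$ never does. If $E_j(v)$ holds and the edge is not at $v$, then $E_{j+1}(u)$ holds. So if the probability of being at the anchor were below $\delta$, the grade would exceed $j$. This is an $(r,\delta)$-grading.

3. Under a bound in expectation, the grade is $\lfloor4\,\mathbb E[\mathrm{moves}]\rfloor$. The anchor is an endpoint that currently has probability at least $1/2$. While the grade is unchanged, the probability of a further flip is below $1/4$. This is a $(4r,1/4)$-grading. ◀

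**Proof of Lemma 14.** Let $f(0,j)=0$. For $k\ge1$ and $j\ge-1$, let $f(k,j)=\binom{k+j}{j+1}$. Then $f(k,j)=f(k,j-1)+f(k-1,j)$ for $k\ge1$ and $j\ge0$.

We prove the following by induction. Given a set $U$ of $2^{f(k,j)}$ servers in distinct trees, the adversary can add edges inside $U$, creating no cycle, until either

- (a) a new edge has grade above $j$, or
- (b) a server of $U$ has expected load at least $\delta k$ from new edges.

For $k=0$, (b) already holds. For $k\ge1$ and $j=-1$, a single edge gives (a).

Otherwise, split $U$ into $2^{f(k-1,j)}$ groups of size $2^{f(k,j-1)}$, and run the strategy for $(k,j-1)$ on each group in turn. If one of these runs reaches (b), stop. If none does, select from each group a new edge of grade at least $j$. The current anchors of the selected edges lie in distinct trees, so we can run the strategy for $(k-1,j)$ on them.

If this last run reaches (a), or if the grade of a selected edge rises, we have (a). Otherwise some anchor has expected load at least $\delta(k-1)$ from this run, and at least $\delta$ from its selected edge. This is (b).

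Finally take $j=R$, so that (a) is impossible, and $k=\kappa_R(x)$. Then $f(k,R)=\beta_R(k-1)+1\le x$. ◀

## 6 Departures

**Proof of the upper bound in Theorem 5.** We may assume $r\le\log n$, since a larger budget need not be used. By doubling a guess for the peak optimum, with a separate instance for each guess, we may also assume that $\mathrm{OPT}_\infty\le1$ at all times.

Let $K=n^{1/(r+2)}$. Each client belongs to a *tier* in $\{0,\dots,r\}$. A server is *$j$-full* if its load from tier $j$ is at least $K$. We maintain the invariant that every neighbor of a tier-$j$ client is $i$-full for all $i<j$.

A new client joins the lowest tier $j$ for which it has a neighbor that is not $j$-full, and goes to that neighbor. If there is no such tier, it joins tier $r$ at the neighbor that most recently became $r$-full. This last choice is the Robin Hood rule of [6].

After a departure, while some client violates the invariant, we move it to the lowest tier in which it has a non-full neighbor, and to that neighbor. Tiers only decrease, so the budget is $r$. Each tier below $r$ puts load less than $K+1$ on each server.

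At most $n/K$ servers are 0-full. For $j\ge1$, all neighbors of tier-$j$ clients are $(j-1)$-full, so the weight of tier $j$ is at most the number of $(j-1)$-full servers. By induction, at most $n/K^{r+1}=K$ servers are $r$-full.

Consider an $r$-full server $s$. Let $F$ be the set of $r$-full servers just after $s$ last became $r$-full. At that moment its tier-$r$ load was below $K+1$. Every tier-$r$ client placed on $s$ since then has all its neighbors in $F$, so those still present weigh at most $|F|\le K$. The total load of any server is thus at most $(r+1)(K+1)+K$. ◀

For the lower bound, fix a deterministic algorithm with budget $r$ and an integer $K$. Suppose the algorithm keeps all loads below $K$ on every unit-weight sequence in which the present clients can always be matched to distinct servers.

▶ **Claim 15.** $K>\lfloor\log n\rfloor$.

**Proof.** We show by induction that on any $2^k$ servers the adversary can force $k$ new edges onto one server, while the new edges always form a forest. This is trivial for $k=0$.

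For $k\ge1$, insert a perfect matching. Run the strategy for $k-1$ on the servers that currently hold the matching edges. If no matching edge moves during the run, we are done. Otherwise delete the edges of the run and repeat. At most $r2^{k-1}$ runs can fail. ◀

Put $Q=3K(K+r)$. Let $n_0(k)=1$, and let $n_j(k)=Q\binom{k+j-1}{j-1}$ for $j\ge1$. These functions are nondecreasing in $k$. For $1\le k\le K$, summing binomial coefficients gives

$$n_{j+1}(k)\ \ge\ \sum_{i=1}^kn_j(i)+K(K+1)+2rK.\tag{5}$$

▶ **Lemma 16.** *Let $0\le j\le r+1$ and $1\le k\le K$. Let $U$ and $Z$ be disjoint sets of servers with $|U|=n_j(k)$ and $|Z|\le2(r+1-j)$. Suppose the clients already present can be matched outside $U$. The adversary can insert and delete new clients with $Z\subseteq N(c)\subseteq Z\cup U$, which can always be matched into $U$, until either*

- *(a) a present new client has been reassigned at least $j$ times, or*
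- *(b) a server of $U$ holds at least $k$ new clients.*

**Proof of the lower bound in Theorem 5.** Claim 15 gives $\Omega(\log n)$ for every $r$. Now let $r\le\log n$, so that $K\ge r+1$. For $j=r+1$, $k=K$ and $Z=\emptyset$, both outcomes of Lemma 16 are impossible. Therefore

$$n<n_{r+1}(K)\le3(r+1)(r+2)\binom{K+r+2}{r+2}\le\Big(\frac{9(K+r+2)}{r+2}\Big)^{r+2}.$$

As $K+r+2\le3K$, we get $K\ge(r+2)n^{1/(r+2)}/27$. ◀

**Proof of Lemma 16.** For $j=0$, insert one client with neighborhood $Z\cup U$. Assume the lemma for $j$. We prove it for $j+1$, where $|Z|\le2r$.

The adversary maintains a set of *kept* clients, initially empty, each reassigned at least $j$ times. Each kept client is matched to its own *host*, a neighbor in $U$ on which the algorithm holds no kept client. If a kept client ever moves, we have (a). If a server of $U$ holds $k$ kept clients, we have (b). Until then the adversary proceeds in rounds.

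*Choosing the servers.* List the numbers of kept clients on the servers of $U$ as $a_1\ge a_2\ge\cdots$, padded with infinitely many zeros. Let $q$ be the least index such that

$$a_q=a_{q+1}\quad\text{and}\quad q>n_j(k-a_q).$$

Delete the kept clients on the servers after position $q+1$, which releases their hosts.

We check that $U$ now has at least $q+1$ non-hosts. For $0\le i<k$, let $t_i$ be the number of positions $u\le q+1$ with $a_u\ge i$. If $n_j(k-i)<u\le t_i-2$, the minimality of $q$ gives $a_u>a_{u+1}\ge i$. There are at most $k-1$ such strict decreases, so $t_i\le n_j(k-i)+K+1$.

The sum $\sum_it_i$ equals $q+1$ plus the number of kept clients held in $U$. At most $2rK$ kept clients are held in $Z$. By (5), the number of hosts plus $q+1$ is at most $|U|$. So we can choose non-hosts $s_1,\dots,s_{q+1}$ that hold $a_1,\dots,a_{q+1}$ kept clients.

*Producing a client.* Run the strategy for $j$ with

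$$k'=k-a_q,\qquad U'=\{s_1,\dots,s_{n_j(k')}\},\qquad Z'=Z\cup\{s_q,s_{q+1}\}.$$

Its clients can be matched into $U'$, which contains no host. Every server of $U'$ holds at least $a_q$ kept clients. So outcome (b) of this run gives our outcome (b).

Otherwise the run produces a client $c$ that has been reassigned at least $j$ times. Keep $c$, and delete the other clients of the run. Since $a_q=a_{q+1}$, we may exchange the names $s_q$ and $s_{q+1}$ so that $c$ is not on $s_{q+1}$. Delete the kept clients on $s_{q+1}$, and make $s_{q+1}$ the host of $c$. This ends the round.

*Termination.* Let $a_0$ be the number of kept clients held in $Z$. If $c$ is in $Z$, the round increases $a_0$. Otherwise one of $s_1,\dots,s_q$ gains a kept client and none of them loses one. In both cases $(a_0,a_1,a_2,\dots)$ increases lexicographically. This vector has finitely many possible values, so (a) or (b) eventually occurs. ◀
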